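# The qx-Asymptotic Function and the Analytic Approximation of Continuous Quasiconvex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that every continuous quasiconvex function on an open convex subset of $\mathbb R^n$ is a uniform limit of $C^\infty$ pseudoconvex functions. In contrast, its uniform distance to the real-analytic quasiconvex functions may be positive, and even infinite. We compute this distance exactly in terms of the qx-asymptotic function. We also characterize when analytic quasiconvex approximation is possible within every positive continuous error function: from above on any open convex set, and with errors of either sign on $\mathbb R^n$. Finally, on $\mathbb R^n$, we show that whenever uniform analytic approximation is possible it can preserve the qx-asymptotic function, and we determine the qx-asymptotic functions of all analytic quasiconvex functions.

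**Keywords** Asymptotic functions · Quasiconvexity · Pseudoconvexity · Analytic approximation · Fine topology

**Mathematics Subject Classification** 26B25 · 41A30 · 90C26

## 1 Introduction

Much of the theory of quasiconvex optimization is developed for smooth pseudoconvex functions, for which first order conditions are sufficient for global optimality. It is therefore natural to ask how far a continuous quasiconvex function can be from such functions. Convolutions and partitions of unity do not answer this question, because sums destroy quasiconvexity.

On compact sets, approximation results go back to the work of Kannai [1] and Mas-Colell [2] on convex preferences; see [3] for recent quantitative results. They give no control at infinity, which is where solvability of an unbounded problem is decided [4].

For convex functions the global problem is well understood. Greene and Wu [5] treated strongly convex functions. Azagra [6] proved that every convex function on an open convex subset of $\mathbb R^n$ is a uniform limit of real-analytic convex functions. Azagra and Stolyarov [7] characterized the convex functions that admit one-sided approximation within every positive continuous error function, as in Whitney's theorem [8]. To our knowledge, no corresponding global theory exists for quasiconvex functions.

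In this paper, we develop such a theory. It contains an obstruction that is absent in the convex case, and the obstruction is measured exactly by the qx-asymptotic function $f^{qx}$ of Hadjisavvas, Lara and Martínez-Legaz [9]. Let $f$ be continuous and quasiconvex on an open convex subset of $\mathbb R^n$. Let $\Lambda_f$ be the set of values of $\max\{f^{qx}(u),f^{qx}(-u)\}$ lying strictly between $\inf f$ and $\sup f$; it has at most $n-1$ elements. We prove that $f$ is always a uniform limit of $C^\infty$ pseudoconvex functions, whereas its uniform distance to the analytic quasiconvex functions is
$$\tfrac12\max_{c\in\Lambda_f}\min\{c-\inf f,\ \sup f-c\},$$
which is read as $0$ if $\Lambda_f$ is empty. For instance, no analytic quasiconvex function on $\mathbb R^2$ stays within bounded distance of $\max\{x_1,\min\{x_2,0\}\}$.

Section 2 fixes the notation. In Section 3 we prove an insertion lemma and deduce the results just described. Section 4 deals with variable errors: we characterize analytic approximability from above on every open convex set, and two-sided analytic approximability on $\mathbb R^n$. In Section 5 we work on $\mathbb R^n$. For $\Lambda_f=\emptyset$ we construct analytic approximations having the same qx-asymptotic function as $f$, and we describe all asymptotic functions that occur in the analytic class.

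## 2 Preliminaries and Basic Definitions

Throughout, $U\subseteq\mathbb R^n$ is nonempty, open and convex, and *analytic* means real-analytic. We write $\mathcal Q(U)$ for the set of continuous quasiconvex functions $f:U\to\mathbb R$, and $\mathcal Q^a(U)$ for its analytic members. These functions are extended by $+\infty$ outside $U$. We put
$$m_f:=\inf_U f,\qquad M_f:=\sup_U f,\qquad \|f-g\|_\infty:=\sup_U|f-g|,$$
$$S_\lambda(f):=\{x\in U: f(x)\le\lambda\},\qquad A_\lambda(f):=\{x\in U:f(x)<\lambda\}.$$
A *tolerance* is a continuous function $\varepsilon:U\to\,]0,+\infty[$.

A function $g:U\to\mathbb R$ is called:

(a) *semistrictly quasiconvex*, if $g(a)<g(b)$ implies $g<g(b)$ on $[a,b[$;

(b) *pseudoconvex*, if it is differentiable and $g(y)<g(x)$ implies $\langle\nabla g(x),y-x\rangle<0$;

(c) *strongly pseudoconvex* (see [10]), if it is $C^2$ and $\langle\nabla^2g(x)v,v\rangle>0$ whenever $v\ne0$ and $\langle\nabla g(x),v\rangle=0$.

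Strongly pseudoconvex functions are pseudoconvex, and pseudoconvex functions are quasiconvex [10].

The asymptotic cone $K^\infty$ of a set $K$ consists of all limits of sequences $x_k/t_k$ with $x_k\in K$ and $t_k\to+\infty$. If $K$ is nonempty and convex, then $K^\infty=(\operatorname{cl}K)^\infty$ is a closed convex cone, and by [11, Section 8],
$$K+K^\infty=K\quad\text{if $K$ is closed or open.}\tag{1}$$

Following [9], for $f:U\to\overline{\mathbb R}$ we define
$$f^{qx}(u):=\inf\{\lambda\in\mathbb R: u\in (S_\lambda(f))^\infty\}.\tag{2}$$
We also put
$$\omega_f(u):=\max\{f^{qx}(u),f^{qx}(-u)\}.$$
It is immediate that $f^{qx}\ge f^{qx}(0)=m_f$, and that $f\le g+\delta$ implies $f^{qx}\le g^{qx}+\delta$ for every constant $\delta$. The next facts adapt [9, Section 3.1] to open domains.

**Proposition 2.1** *Let $f,g\in\mathcal Q(U)$.*

(a) *For all $x\in U$ and $u\in\mathbb R^n$,*
$$\sup_{t\ge0}f(x+tu)=\max\{f(x),f^{qx}(u)\},\qquad \sup_{t\in\mathbb R}f(x+tu)=\max\{f(x),\omega_f(u)\}.\tag{3}$$

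(b) *If $S_\lambda(f)\neq\emptyset$, then $(S_\lambda(f))^\infty=\{f^{qx}\le\lambda\}$, and $\{\omega_f\le\lambda\}$ is the lineality space of $\operatorname{cl}S_\lambda(f)$.*

(c) *Let $U=\mathbb R^n$. Then $\sup_{u\ne0}f^{qx}(u)=M_f$. If $f-g$ tends to $0$ at infinity, then $f^{qx}(u)=g^{qx}(u)$ for all $u\neq0$.*

*Proof* We have $S_\lambda(f)=U\cap\operatorname{cl}S_\lambda(f)$. Applying (1) to both sets on the right, we see that $x+\mathbb R_+u\subseteq S_\lambda(f)$ iff $x\in S_\lambda(f)$ and $u\in(S_\lambda(f))^\infty$. This gives (a), and (b) follows from (a).

For the first claim in (c), take in (3) the supremum over $u\ne0$ and then the infimum over $x$. The second claim follows from the formula $f^{qx}(u)=\inf_x\lim_{t\to+\infty}f(x+tu)$ of [9, Proposition 3.2]. □

For $h\in C^2(U)$, set $|h|_2(x):=|h(x)|+\|(\nabla h(x),\nabla^2h(x))\|$. We use the following classical result.

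**Theorem 2.1** ([8, Lemma 6]) *For every $h\in C^2(U)$ and every tolerance $\eta$ there is an analytic $g:U\to\mathbb R$ with $|g-h|_2<\eta$ on $U$.*

## 3 Uniform Approximation

In this section, we give the construction on which our approximation results rest, and then prove the distance formula.

### 3.1 An Insertion Lemma

As in [6], we pass from smooth to analytic functions by means of an open second order condition.

**Lemma 3.1** *Let $h$ be strongly pseudoconvex on $U$ and let $\varepsilon$ be a tolerance. There is an analytic strongly pseudoconvex $g$ with $|g-h|<\varepsilon$ and $\inf_U g=\inf_U h$.*

*Proof* Let $E$ be the set of pairs $(p,H)$, with $H$ a symmetric matrix, such that $\langle p,v\rangle=0$ and $\langle Hv,v\rangle\le0$ for some unit vector $v$. This set is closed, so
$$\eta:=\min\{1,\ \varepsilon,\ \operatorname{dist}((\nabla h,\nabla^2h),E)\}$$
is a tolerance. The set $\mathcal N:=\{g\in C^2(U):|g-h|_2<\eta\}$ is convex and consists of strongly pseudoconvex functions.

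Choose a smooth $\rho>0$ with $|\rho|_2<\eta/2$, for instance a locally finite sum of small bump functions. Theorem 2.1 gives analytic $g_\pm$ with $|g_\pm-(h\pm\rho)|_2<\rho$. Then $g_\pm\in\mathcal N$ and $g_-<h<g_+$.

If $\inf h=-\infty$, take $g=g_-$. Otherwise, $t\mapsto\inf((1-t)g_-+tg_+)$ is finite and Lipschitz on $[0,1]$, so it takes the value $\inf h$. □

The next proof combines two known devices. One is the description of a quasiconvex function by a monotone family of convex inequalities [12, Section 3.4.5]. The other is the smoothing of convex bodies through sums of convex functions and the implicit function theorem, familiar from renorming theory (see [13]).

**Lemma 3.2** *Let $f\in\mathcal Q(U)$ and let $\varepsilon$ be a tolerance. For $c\in\mathbb R$ and $\delta>0$, put*
$$T(c,\delta):=\{x\in U: f(x)+\min\{\varepsilon(x),\delta\}\le c\}.$$
*Assume that for every $z\in U$ and $\delta>0$ there is $c>f(z)$ such that*
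$$z\notin\operatorname{cl}\operatorname{conv}T(c,\delta).\tag{4}$$
*Then there is a $C^\infty$ pseudoconvex $g$ with $f<g<f+\varepsilon$. If $c$ can always be chosen so that, in addition, the set in (4) contains no line, then $g$ can be chosen analytic and strongly pseudoconvex.*

*Proof* Fix $z,\delta,c$ as in (4), and let $B$ be the closed convex set appearing there. There is an affine function $q$ with $q\le0$ on $B$ and $q(z)>0$.

If $B$ contains no line, we choose instead a function $q$ with these two properties and a positive definite Hessian. Indeed, the normals of the half-spaces containing $B$ then span $\mathbb R^n$. So there are affine functions $\ell_1,\dots,\ell_n$, nonpositive on $B$, with independent gradients. Take an affine $\ell_0$ with $\ell_0(z)=0$ and $\ell_0\le-n$ on $B$, and set $q:=\ell_0+\sum_{i=1}^n e^{\ell_i}$.

Let $\theta:\mathbb R\to\mathbb R_+$ be convex and $C^\infty$, with $\theta=0$ on $]-\infty,0]$ and $\theta'>0$ on $]0,+\infty[$. Define
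$$G_{z,\delta}(x,\lambda):=\kappa\,\theta(q(x))\,\theta(c-\lambda),$$
where $\kappa>0$ is so large that $G_{z,\delta}(z,f(z))>1$. This function is smooth, convex in $x$ and nonincreasing in $\lambda$. Its derivative in $\lambda$ is negative wherever the function is positive. Moreover,
$$G_{z,\delta}(x,\lambda)=0\quad\text{if }\lambda\ge f(x)+\min\{\varepsilon(x),\delta\},\tag{5}$$
since in that case either $\lambda\ge c$ or $x\in T(c,\delta)$.

Write $U=\bigcup_{k\geq1}K_k$ with $K_k$ compact. For each $k$, cover $K_k$ by finitely many of the open sets $\{x:G_{z,1/k}(x,f(x))>1\}$. Let $G:U\times\mathbb R\to[0,+\infty]$ be the sum of all the functions selected in this way. Then $G$ is convex in $x$, nonincreasing in $\lambda$, and $G(x,f(x))>1$.

By (5), only finitely many terms are nonzero on the open set $\{\lambda>f(x)+1/k\}$. Hence $G$ is finite and $C^\infty$ on $\Omega:=\{(x,\lambda):\lambda>f(x)\}$, and $\partial_\lambda G<0$ at the points of $\Omega$ where $G>0$.

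For each $x$, a single term already exceeds $1$ for $\lambda$ near $f(x)$, while $G(x,f(x)+\varepsilon(x))=0$. So the equation
$$G(x,g(x))=1\tag{6}$$
has a unique solution, and $f(x)<g(x)<f(x)+\varepsilon(x)$. By the implicit function theorem, $g$ is $C^\infty$ and $\nabla g=\nabla_xG/|\partial_\lambda G|$.

If $g(y)<g(x)=:\lambda$, then $G(y,\lambda)<1$, and convexity gives
$$\langle\nabla_xG(x,\lambda),y-x\rangle\le G(y,\lambda)-1<0.$$
Thus $g$ is pseudoconvex.

Finally, suppose that every $q$ has a positive definite Hessian. Some term of $G$ is positive at $(x,g(x))$, so $\nabla_x^2G$ is positive definite there. If $v\ne0$ and $\langle\nabla g(x),v\rangle=0$, differentiating (6) twice in the direction $v$ gives
$$|\partial_\lambda G|\,\langle\nabla^2g(x)v,v\rangle=\langle\nabla_x^2G\,v,v\rangle>0.$$
Hence $g$ is strongly pseudoconvex. Lemma 3.1, with the tolerance $\min\{g-f,f+\varepsilon-g\}$, completes the proof. □

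**Theorem 3.1** *Let $f\in\mathcal Q(U)$ and let $\epsilon>0$ be a constant. There is a $C^\infty$ pseudoconvex function $g$ with $f<g<f+\epsilon$ on $U$. If $\omega_f(u)\ge M_f$ for all $u\ne0$, then $g$ can be chosen analytic and strongly pseudoconvex.*

*Proof* Given $z$ and $\delta$, put $r:=\min\{\epsilon,\delta\}/2$ and $c:=f(z)+r$. Then $T(c,\delta)=S_{f(z)-r}(f)$ is convex, and its closure does not contain $z$. Under the additional assumption, this closure contains no line, by Proposition 2.1(b). Now apply Lemma 3.2. □

### 3.2 The Distance to the Analytic Functions

Analytic quasiconvex functions obey the following restriction. A similar propagation argument is used for polynomials in [14, Theorem 1].

**Proposition 3.1** *Let $g\in\mathcal Q^a(U)$ and $\omega_g(u)<M_g$. Then $g(x+tu)=g(x)$ for all $x\in U$ and $t\in\mathbb R$, and $\omega_g(u)=m_g$.*

*Proof* By (3), $U+\mathbb Ru=U$, and each point $x$ of the nonempty open set $\{g>\omega_g(u)\}\cap U$ maximizes $g$ on $x+\mathbb Ru$. Hence $\langle\nabla g,u\rangle$ vanishes on that set, and by analyticity on all of $U$. Now (3) gives $\omega_g(u)\le g(x)$ for every $x\in U$. □

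For $f\in\mathcal Q(U)$, define
$$\Lambda_f:=\{\omega_f(u):u\in\mathbb R^n\}\ \cap\ ]m_f,M_f[.$$
The subspaces $\{\omega_f\le c\}$, $c\in\Lambda_f$, are nonzero, proper and strictly increasing in $c$. Therefore $\Lambda_f$ has at most $n-1$ elements.

We can now prove the main result.

**Theorem 3.2** *For every $f\in\mathcal Q(U)$,*
$$\inf_{g\in\mathcal Q^a(U)}\|f-g\|_\infty=\frac12\max_{c\in\Lambda_f}\min\{c-m_f,\ M_f-c\},\tag{7}$$
*where the maximum over the empty set is $0$. The infimum does not change if $g$ is also required to be pseudoconvex. In particular, $f$ is a uniform limit of analytic quasiconvex functions iff $\Lambda_f=\emptyset$.*

*Proof* Let $d\in[0,+\infty]$ be the right-hand side of (7). We may assume that $f$ is not constant.

*Lower bound.* Let $g\in\mathcal Q^a(U)$ with $\delta:=\|f-g\|_\infty<+\infty$, and let $c=\omega_f(u)\in\Lambda_f$. By (3), $U+\mathbb Ru=U$, and so $\omega_g(u)\le M_g$. By Proposition 3.1, $\omega_g(u)$ equals $m_g$ or $M_g$. In the first case $c\le m_g+\delta\le m_f+2\delta$. In the second case $c\ge M_g-\delta\ge M_f-2\delta$. Hence $d\le\delta$.

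*Upper bound when $\Lambda_f=\emptyset$.* Here the subspace $N:=\{\omega_f\le\lambda\}$ is the same for all $\lambda\in\,]m_f,M_f[$. We have $\omega_f=m_f$ on $N$ and $\omega_f\ge M_f$ outside $N$. By (3), $U$ and $f$ are invariant under translations by $N$. Thus
$$f=f_0\circ P,\tag{8}$$
where $P$ is the orthogonal projection onto $N^\perp$ and $f_0$ is the restriction of $f$ to $U\cap N^\perp$. Moreover, $\omega_{f_0}(u)\ge M_{f_0}$ for all nonzero $u\in N^\perp$. Theorem 3.1 gives analytic strongly pseudoconvex functions $g_0$ arbitrarily close to $f_0$. The functions $g_0\circ P$ are analytic, pseudoconvex and equally close to $f$.

*Upper bound in general.* Let $d<+\infty$, and put
$$a:=\max\big(\{m_f\}\cup\{c\in\Lambda_f:c\le m_f+2d\}\big),\qquad b:=\min\big(\{M_f\}\cup\{c\in\Lambda_f:c>a\}\big).$$
Then $a<b$, the interval $]a,b[$ does not meet $\Lambda_f$, and $a\le m_f+2d$. The definition of $d$ gives $b\ge M_f-2d$.

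On the interval $[a,b]\subseteq\overline{\mathbb R}$, choose a continuous nondecreasing $\psi$ with $\psi(a)=-d$ and $\psi(b)=d$. For real $t$ set
$$\pi(t):=\min\{\max\{t,a\},b\},\qquad \phi(t):=\pi(t)+\psi(\pi(t)).$$
The function $\phi$ is continuous and strictly increasing on $]a,b[$. It equals $a-d$ for $t\le a$ and $b+d$ for $t\ge b$. Hence $|\phi(t)-t|\le d$ on the range of $f$.

So $f_1:=\phi\circ f$ belongs to $\mathcal Q(U)$ and $\|f-f_1\|_\infty\le d$. Its sublevel sets at levels in $]m_{f_1},M_{f_1}[$ are the sets $S_\lambda(f)$ with $a<\lambda<b$, whose closures all have the same lineality space. Therefore $\Lambda_{f_1}=\emptyset$, and the previous case applies to $f_1$. □

*Example 3.1* The function $f(x)=\max\{x_1,\min\{x_2,0\}\}$ is Lipschitz and quasiconvex on $\mathbb R^2$. Here $m_f=-\infty$, $M_f=+\infty$ and $\omega_f(0,1)=0$. By (7), $f-g$ is unbounded for every analytic quasiconvex $g$. The same is then true for the $C^\infty$ pseudoconvex approximations of $f$ given by Theorem 3.1.

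**Corollary 3.1** *The set $\mathcal Q^a(U)$ is uniformly dense in $\mathcal Q(U)$ iff $n=1$ or $U$ contains no line.*

*Proof* In both cases $\Lambda_f$ is always empty. Otherwise, choose coordinates so that $U$ contains the second coordinate axis. The formula in Example 3.1 then defines a function with $0\in\Lambda_f$. □

## 4 Fine Approximation

In this section, the constant error is replaced by an arbitrary tolerance.

### 4.1 Approximation from Above

A *chord* is a nonempty intersection of $U$ with a line. A *half-chord* starting at $a\in U$ is a set $U\cap(a+\mathbb R_+u)$ with $u\ne0$. Consider the following conditions.

(R1) $f$ is constant on no chord.

(R2) If a half-chord starts in $A_c(f)$ and is contained in $S_c(f)$, then it is contained in $A_c(f)$.

Every semistrictly quasiconvex $f\in\mathcal Q(U)$ satisfies (R2).

**Theorem 4.1** *For $f\in\mathcal Q(U)$, the following are equivalent.*

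(a) *$f$ satisfies* (R1) *and* (R2).

(b) *For every tolerance $\varepsilon$ there is an analytic strongly pseudoconvex $g$ with $f<g<f+\varepsilon$.*

(c) *For every tolerance $\varepsilon$ there is a quasiconvex $g$ with $f<g<f+\varepsilon$.*

*Proof* Clearly (b) implies (c).

(c) ⇒ (a): Take $\varepsilon$ tending to $0$ at infinity and at $\operatorname{bd}U$. If $f=c$ on a chord, then $g$ tends to $c$ at both of its ends. So $g\le c$ on the chord, contradicting $g>f$.

If (R2) fails, some half-chord contained in $S_c(f)$ starts at $a\in A_c(f)$ and contains a point $x$ with $f(x)=c$. Require also $\varepsilon(a)<c-f(a)$. Then $g(a)<c$, and the upper limit of $g$ at the other end is at most $c$. Hence $g(x)\le c$, again a contradiction.

(a) ⇒ (b): We verify both assumptions of Lemma 3.2. Fix $z$ and $\delta$, and translate so that $z=0$. Put $c:=f(0)$, $S:=S_c(f)$ and $A:=A_c(f)$. Conditions (R1) and (R2) imply that
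$$\text{every chord contained in }S\text{ is contained in }A.\tag{9}$$
Define the cones
$$V:=\{u: U\cap\mathbb R_+u\subseteq S\},\qquad W:=\{u: tu\in A\text{ for some }t>0\},\qquad C:=V\cup W.$$
Adapting the argument of [7, Lemma 11], we show that $C$ is pointed and convex.

Suppose that $u,-u\in C$ and $u\ne0$. Then $0\in A$: this follows from the convexity of $A$ if both vectors lie in $W$, from (9) if both lie in $V$, and from (R2) in the remaining case. Since $f(0)=c$, we conclude that $C\cap(-C)=\{0\}$.

For convexity, it now suffices to show that $w:=u+v\in C$ for linearly independent $u,v\in C$. If $u,v\in W$, then $w\in W$ because $A$ is convex. Two cases remain.

(i) Let $u\in W$ and $v\in V$, and take $a=tu\in A$ with $t>0$. If $\mathbb R_+v$ leaves $U$ at a point $\xi\in\operatorname{bd}U$, set $I:=[a,\xi[$. Otherwise set $I:=a+\mathbb R_+v$. Then $I$ is a half-chord contained in $U\cap\operatorname{cl}S=S$, so $I\subseteq A$ by (R2). Since $I$ contains a positive multiple of $w$, we get $w\in W$.

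(ii) Let $u,v\in V$. If both half-lines $\mathbb R_+u$ and $\mathbb R_+v$ lie in $U$, then $w\in S^\infty\subseteq V$. Otherwise, we may assume that $\mathbb R_+u$ leaves $U$ at $\xi$. If $\mathbb R_+v$ leaves $U$ at $\xi'$, set $I:=\,]\xi,\xi'[$; if it does not leave $U$, set $I:=\{\xi+tv:t>0\}$. Then $I\subseteq\operatorname{cl}S$, and $I$ contains a positive multiple $p$ of $w$. If $p\notin U$, then $U\cap\mathbb R_+w\subseteq U\cap[0,p]\subseteq S$, so $w\in V$. If $p\in U$, then $I\cap U$ is a chord contained in $S$, so $w\in W$ by (9).

Now let $T_k:=T(c+1/k,\delta)$. These sets decrease, and there is $r_0>0$ such that $\|x\|\ge r_0$ on $T_k$ for all large $k$. For those $k$, put
$$Q_k:=\operatorname{cl}\{x/\|x\|:x\in T_k\},\qquad Q:=\bigcap_kQ_k.$$
We claim that $Q\subseteq C$. Given $u\in Q$, there are, along a subsequence, $x_k\in T_k$ with $x_k/\|x_k\|\to u$ and $\|x_k\|\to r\in[r_0,+\infty]$.

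If $r<+\infty$ and $ru\in U$, then $f(ru)<c$ by continuity, so $u\in W$. Otherwise, every $t\ge0$ with $tu\in U$ satisfies $t<r$. Then $tx_k/\|x_k\|$ eventually lies in $[0,x_k]$, where $f\le c+1/k$. Hence $f(tu)\le c$, and $u\in V$. This proves the claim.

Since $C$ is a pointed convex cone, $0\notin\operatorname{conv}Q$. So there is $e\in\mathbb R^n$ with $\langle e,\cdot\rangle>1$ on $Q$, and by compactness also on $Q_k$ for some large $k$. Thus
$$T_k\subseteq\{x:\langle e,x\rangle\ge\max\{\|x\|,r_0\}\}.$$
The set on the right is closed and convex, contains no line, and does not contain $0$. □

### 4.2 Two-Sided Approximation on $\mathbb R^n$

When errors of both signs are allowed, one can try to obtain (R2) by lowering the function. The following quantity detects when this is possible.

**Definition 4.1** For $f\in\mathcal Q(\mathbb R^n)$ and $x\in\mathbb R^n$, put
$$D_f(x):=\{y: f(y+t(y-x))<f(y)\text{ for some }t>0\},\qquad \beta_f(x):=\limsup_{y\in D_f(x),\ \|y\|\to+\infty}f(y),$$
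with $\beta_f(x):=-\infty$ if $D_f(x)$ is bounded.

By quasiconvexity, $\beta_f\le f$. If two functions agree outside a ball centered at $x$, so do their sets $D(x)$. Hence $\beta_f$ is unaffected by changing $f$ on a bounded set.

**Lemma 4.1** *Let $f\in\mathcal Q(\mathbb R^n)$ and let $\varepsilon$ be a tolerance. Assume that $f(a)<c$, $f(b)\le c$ and $\beta_f(b)<c$, where $c\in\mathbb R$. Then there is $\tilde f\in\mathcal Q(\mathbb R^n)$, equal to $f$ outside a bounded set, such that*
$$f-\varepsilon\le\tilde f\le f,\qquad m_{\tilde f}=m_f,\qquad \tilde f\big(\tfrac{a+b}2\big)<c.$$

*Proof* Choose $\lambda_0$ with $\max\{f(a),\beta_f(b)\}<\lambda_0<c$. The set
$$Z:=\{b\}\cup\{y\in D_f(b):f(y)>\lambda_0\}$$
is bounded. Take $\lambda\in[\lambda_0,c[$ with $c-\lambda\le\inf_Z\varepsilon$. For $\mu\in\,]\lambda,c]$ define
$$x_\mu:=a+\frac{\mu-\lambda}{c-\lambda}(b-a),\qquad O_\mu:=\{(1-s)w+sx_\mu: w\in A_\mu(f),\ 0\le s<1\}.$$
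For all other real $\mu$, put $O_\mu:=A_\mu(f)$. Each $O_\mu$ is open and convex, and contains $A_\mu(f)$.

We claim that $\operatorname{cl}O_\mu\subseteq O_\nu$ whenever $\mu<\nu$. This is clear unless $\mu\in\,]\lambda,c]$. In that case $O_\nu$ contains $S_\mu(f)$. It also contains $x_\mu$, because $x_\mu\in[a,x_\nu[$ if $\nu\le c$, and $f(x_\mu)\le c<\nu$ otherwise.

Consider a limit of points $(1-s_k)w_k+s_kx_\mu$ of $O_\mu$, with $s_k\to s$. It lies in $\operatorname{conv}(S_\mu(f)\cup\{x_\mu\})$ if $s<1$, and in $x_\mu+(S_\mu(f))^\infty$ if $s=1$. Both sets lie in $O_\nu$, the second by (1). This proves the claim.

Consequently, $\tilde f(y):=\inf\{\mu:y\in O_\mu\}$ is continuous and quasiconvex. It satisfies $\min\{f,\lambda\}\le\tilde f\le f$, so it has the same infimum as $f$. Its value at $(a+b)/2$ is at most $(\lambda+c)/2$.

Suppose that $\tilde f(y)<f(y)$. Then $y\in O_\mu$ for some $\mu<f(y)$, and necessarily $\mu\in\,]\lambda,c]$. Since $x_\mu\in[a,b]$ and $a\in A_\mu(f)$, we have $y\in[w,b]$ for some $w\in A_\mu(f)$. Thus $f(w)<f(y)\le c$ and $y\in Z$. It follows that $f(y)-\tilde f(y)\le c-\lambda\le\varepsilon(y)$. □

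*Remark 4.1* Let $f\in\mathcal Q(\mathbb R^n)$ be nonconstant, with $\omega_f(u)=M_f$ for all $u\ne0$. Then (R2) implies (R1). Indeed, by (3), a constant value on a line must equal $M_f$. A half-line from a point where $f<M_f$ through a point of that line would violate (R2).

**Theorem 4.2** *Let $f\in\mathcal Q(\mathbb R^n)$ be a function that is not itself analytic. The following are equivalent.*

(a) *For every tolerance $\varepsilon$ there is $g\in\mathcal Q^a(\mathbb R^n)$ with $|f-g|<\varepsilon$.*

(b) *For every tolerance $\varepsilon$ there is an analytic strongly pseudoconvex $g$ with $|f-g|<\varepsilon$.*

(c) *The following two conditions hold:*

(F1) *$\omega_f(u)=M_f$ for all $u\ne0$;*

(F2) *if $f(a)<f(a+u)=f^{qx}(u)$, then $\beta_f(a+u)<f(a+u)$.*

*Proof* It suffices to consider tolerances tending to $0$ at infinity, so that Proposition 2.1(c) applies. Clearly (b) implies (a).

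(a) ⇒ (c): Suppose that $\omega_f(u)<M_f$ for some $u\ne0$. Every approximant $g$ then has $\omega_g(u)<M_g$. By Proposition 3.1,
$$g(x)=\lim_{t\to+\infty}g(x+tu)=\lim_{t\to+\infty}f(x+tu).$$
So $g$ does not depend on $\varepsilon$, which forces $f=g$. Since $f$ is not analytic, (F1) holds.

Suppose that (F2) fails at $x=a+u$, and put $c:=f(x)$. There are points $y_k$ and $w_k$ with
$$y_k\in[x,w_k],\qquad \|y_k\|\to+\infty,\qquad f(w_k)<f(y_k)\to c.$$
Both sequences tend to infinity. We can therefore choose $\varepsilon$ with $\varepsilon(a)<c-f(a)$ and $\varepsilon(y_k)+\varepsilon(w_k)<f(y_k)-f(w_k)$ for all $k$.

The corresponding $g$ satisfies $g(w_k)<g(y_k)$, and hence $g(x)\ge g(y_k)\to c$. Also $g(a)<c=g^{qx}(u)$. By (3) and quasiconvexity, $g(a+tu)=c$ for all $t\ge1$. Analyticity gives $g(a)=c$, a contradiction.

(c) ⇒ (b): Call a real number $c>m_f$ *exceptional* if $(A_c(f))^\infty\ne(S_c(f))^\infty$. In that case $\operatorname{cl}A_c(f)\neq S_c(f)$. Since $S_c(f)$ is the closure of its interior, $f=c$ on a nonempty open set. So there are at most countably many exceptional levels.

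For each of them, choose a point $a\in A_c(f)$ and a countable dense set of vectors $u\in(S_c(f))^\infty$. Enumerate the resulting triples as $(c_j,a_j,u_j)$, and put $b_j:=a_j+2u_j$. Then $f(b_j)\le c_j$. Moreover, $\beta_f(b_j)<c_j$. This is clear if $f(b_j)<c_j$. If $f(b_j)=c_j$, then $f^{qx}(2u_j)=c_j$ by (3), and (F2) applies.

Starting from $f_0:=f$, obtain $f_j$ from $f_{j-1}$ by Lemma 4.1, with the data $a_j,b_j,c_j$ and the tolerance $2^{-j}\varepsilon$. The lemma applies because $f_{j-1}\le f$ and $\beta_{f_{j-1}}=\beta_f$. The sequence converges locally uniformly to some $F\in\mathcal Q(\mathbb R^n)$ with
$$f-\varepsilon\le F\le f,\qquad m_F=m_f,\qquad F(a_j+u_j)<c_j\ \text{ for all }j.$$
If there is no exceptional level, take $F:=f$. In either case $F^{qx}=f^{qx}$, so $F$ is nonconstant and satisfies (F1).

For every real $c>m_f$ we have
$$(S_c(F))^\infty=(S_c(f))^\infty\subseteq(A_c(F))^\infty.$$
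For nonexceptional $c$, the inclusion follows from $A_c(f)\subseteq A_c(F)$. For exceptional $c$, it holds because $\operatorname{cl}A_c(F)$ contains a translate of $(S_c(f))^\infty$.

By (1), $F$ satisfies (R2), and by Remark 4.1 it satisfies (R1). Theorem 4.1 gives an analytic strongly pseudoconvex $g$ with $F<g<F+\varepsilon$. Hence $|f-g|<\varepsilon$. □

If $f$ is semistrictly quasiconvex, the premise of (F2) never holds. Approximability of a nonanalytic such $f$ is therefore decided by $f^{qx}$ alone. In general it is not.

*Example 4.1* Both functions below satisfy (F1), so they are uniform limits of analytic pseudoconvex functions.

(i) For $f(x)=\min\{\|x\|,1\}$, all the sets $D_f(x)$ are bounded, but (R2) fails. So $f$ has the property in Theorem 4.2, but not the one in Theorem 4.1.

(ii) For $f(x)=\min\{\max\{x_1,x_2\},0\}$ on $\mathbb R^2$, take $a=(-1,-1)$ and $u=(1,0)$. Then $f(a)<f(a+u)=f^{qx}(u)=0$. The points $y_k=(-1/k,-k-1)$ belong to $D_f(a+u)$, and $f(y_k)\to0$. So (F2) fails.

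### 4.3 Comparison with the Convex Case

If $f$ is convex, all its nonempty sublevel sets have the same asymptotic cone, so $\Lambda_f=\emptyset$. This explains why no obstruction to uniform approximation appears in [6].

Convex functions also satisfy (R2) automatically, and (F2) when $U=\mathbb R^n$. Condition (R1) is the counterpart of the requirement in [7, Theorem 5] that $f$ be affine on no chord. Our theorems do not contain those of [6,7], since our approximants of a convex function need not be convex.

## 5 Applications in Optimization

In this section, $U=\mathbb R^n$. Boundedness of $f$, and nonemptiness and compactness of its set of minimizers, are decided by $f^{qx}$ [9, Section 4]. We show that the analytic approximants can be chosen to preserve this function exactly.

**Lemma 5.1** *Let $f:\mathbb R^n\to\overline{\mathbb R}$ have closed convex sublevel sets, and let $m_f<M_f$. There is a continuous quasiconvex $h:\mathbb R^n\to[m_f,M_f[$ such that $h\le f$, $h^{qx}=f^{qx}$, and $h(a)<h(b)$ implies $h<h(b)$ on $[a,b[$.*

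*Proof* For $\lambda\in J:=\,]m_f,M_f[$, put
$$p(x,\lambda):=\int_\lambda^{M_f}\operatorname{dist}(x,S_\mu(f))\,e^{-\mu^2}\,d\mu .$$
The function $p$ is finite, continuous and convex in $x$. As a function of $\lambda$, it decreases strictly as long as it is positive, and it tends to $0$ as $\lambda\to M_f$.

Define $h(x):=\inf\{\lambda\in J:p(x,\lambda)\le1\}$. For $\lambda\in J$,
$$h(x)\le\lambda\iff p(x,\lambda)\le1,\qquad h(x)<\lambda\iff p(x,\lambda)<1.$$
These equivalences give continuity, quasiconvexity and the last assertion. Since $p(\cdot,\lambda)=0$ on $S_\lambda(f)$, we have $h\le f$. Hence $m_f\le h^{qx}\le f^{qx}\le M_f$.

If $m_f<\lambda<\mu<f^{qx}(u)$, then $\operatorname{dist}(x+tu,S_\mu(f))$ is unbounded in $t\ge0$ for every $x$. So is $p(x+tu,\lambda)$, and thus $h^{qx}(u)\ge\lambda$. Therefore $h^{qx}=f^{qx}$. □

**Theorem 5.1** *Let $f\in\mathcal Q(\mathbb R^n)$ with $\Lambda_f=\emptyset$. Then $f$ is a uniform limit of analytic pseudoconvex functions $g$ satisfying $g^{qx}=f^{qx}$.*

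*Proof* We may assume that $f$ is nonconstant. By (8) and the identity $(g_0\circ P)^{qx}=g_0^{qx}\circ P$, we may also assume (F1).

Put $m:=m_f$ and $b:=\inf_{u\ne0}f^{qx}(u)$, and fix $\epsilon>0$. If $b>m$, then the sublevel sets below $b$ are compact, so $m$ is finite. In that case we take $\epsilon$ so small that $m+2\epsilon<b$.

Let $h$ be given by Lemma 5.1, and set $F:=\max\{f-\epsilon,h\}\in\mathcal Q(\mathbb R^n)$. From $h\le F\le f$ we get $F^{qx}=f^{qx}$.

We check (R2) for $F$. If it fails, there are $a,u,c$ with $F(a)<c$ and $F(a+tu)=c$ for all $t\ge1$. By (3), $f^{qx}(u)=c$, and for $t\geq 0$,
$$f(a+tu)-\epsilon\le\max\{f(a),c\}-\epsilon<c.$$
Thus $h(a)<c=h(a+u)=h(a+2u)$, contradicting Lemma 5.1.

By Remark 4.1 and Theorem 4.1, there is an analytic strongly pseudoconvex $g_1$ with $F<g_1<F+\epsilon/(1+\|\cdot\|)$. Then $\|g_1-f\|_\infty\le\epsilon$, and $g_1^{qx}(u)=f^{qx}(u)$ for $u\ne0$. It remains to adjust the infimum $m_1:=g_1^{qx}(0)$, which satisfies $m\le m_1\le\min\{b,m+\epsilon\}$. If $b=m$, no adjustment is needed.

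If $b>m$, take a smooth nonincreasing $\chi$ equal to $1$ on $]-\infty,m+\epsilon]$ and to $0$ on $[m+2\epsilon,+\infty[$. The function $\phi(t):=t-(m_1-m)\chi(t)$ has positive derivative. So $g_2:=\phi\circ g_1$ is strongly pseudoconvex and has infimum $m$. It equals $g_1$ outside the compact set $S_{m+2\epsilon}(F)$.

Apply Lemma 3.1 to $g_2$ with the tolerance $\epsilon/(1+\|\cdot\|)$. The resulting $g$ satisfies $g^{qx}=f^{qx}$ and $\|g-f\|_\infty\le3\epsilon$. □

*Remark 5.1* Let $g$ be as in Theorem 5.1, with $\|f-g\|_\infty\le\epsilon$.

(i) For every convex set $K$, a point $\bar x\in K$ with $\langle\nabla g(\bar x),y-\bar x\rangle\ge0$ for all $y\in K$ satisfies $f(\bar x)\le\inf_Kf+2\epsilon$. Thus one analytic function serves for all convex constraint sets, bounded or not.

(ii) By [9, Theorem 4.1], the set of minimizers of $f$ is nonempty and compact iff $f^{qx}(u)>f^{qx}(0)$ for all $u\neq0$. So it is nonempty and compact for $f$ iff it is so for $g$.

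The qx-asymptotic function of a convex function takes at most two values [9, Proposition 3.6]. Our last result shows that analyticity is far less restrictive.

**Theorem 5.2** *A function $\varphi:\mathbb R^n\to\overline{\mathbb R}$ equals $g^{qx}$ for some $g\in\mathcal Q^a(\mathbb R^n)$ iff the following conditions hold.*

(a) *$\varphi(0)<+\infty$, and every nonempty sublevel set of $\varphi$ is a closed convex cone.*

(b) *The set $N:=\{\varphi=-\infty\}$, which may be empty, is not a linear subspace.*

(c) *$\max\{\varphi(u),\varphi(-u)\}\in\{\inf\varphi,\sup\varphi\}$ for all $u$.*

*In that case $g$ can be chosen pseudoconvex.*

*Proof* Let $\varphi=g^{qx}$. Propositions 2.1 and 3.1 give (a) and (c). If $N$ were a subspace, then $g$ would be invariant under $N$ and unbounded from below. The nested closed convex sets $S_\lambda(g)\cap N^\perp$ would all be unbounded. Their asymptotic cones would share a unit vector, which would lie in $N\cap N^\perp$. This contradiction proves (b).

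Conversely, assume (a)–(c). If $\varphi$ is constant, it is finite, and we take $g=\varphi$. Otherwise, by Theorem 5.1 and (c), it suffices to find $f\in\mathcal Q(\mathbb R^n)$ with $f^{qx}=\varphi$.

By (a), $\varphi^{qx}=\varphi$. So Lemma 5.1 gives a continuous quasiconvex $h\le\varphi$ with $h<+\infty$ and $h^{qx}=\varphi$. If $\varphi(0)$ is finite, take $f:=h$.

If $\varphi(0)=-\infty$, then (b) gives $u_0\in N$ and a real $\lambda_0<\varphi(-u_0)$. By separation, there is a linear function $\ell$ with $\ell\le0$ on $S_{\lambda_0}(\varphi)$ and $\ell(u_0)<0$. Put
$$f:=\max\{h,\ \lambda_0+\min\{\ell,0\}\}\in\mathcal Q(\mathbb R^n).$$
Since $f\ge h$, we have $f^{qx}\ge\varphi$. For every real $\lambda$, the set $S_\lambda(f)$ contains $tu_0+S_\lambda(\varphi)$ for large $t$. Hence $f^{qx}\le\varphi$. □

## 6 Conclusions

A continuous quasiconvex function on an open convex subset of $\mathbb R^n$ can always be approximated uniformly by smooth pseudoconvex functions, and its distance to the analytic quasiconvex functions is given by (7). We have also characterized fine analytic approximation from above on every such domain, and two-sided fine analytic approximation on $\mathbb R^n$. We have not characterized two-sided fine approximation on proper subsets of $\mathbb R^n$, nor by functions that are only required to be $C^\infty$.

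## References

1. Kannai, Y.: Approximation of convex preferences. J. Math. Econom. 1, 101–106 (1974)
2. Mas-Colell, A.: Continuous and smooth consumers: approximation theorems. J. Econom. Theory 8, 305–336 (1974)
3. Park, Y., Kim, Y.: Structure-preserving neural approximation of convex, semiconvex, and quasiconvex functions. arXiv:2611.24325 (2026)
4. Auslender, A., Teboulle, M.: Asymptotic Cones and Functions in Optimization and Variational Inequalities. Springer, New York (2003)
5. Greene, R.E., Wu, H.: $C^\infty$ approximations of convex, subharmonic, and plurisubharmonic functions. Ann. Sci. École Norm. Sup. 12, 47–84 (1979)
6. Azagra, D.: Global and fine approximation of convex functions. Proc. London Math. Soc. 107, 799–824 (2013)
7. Azagra, D., Stolyarov, D.: Inner and outer smooth approximation of convex hypersurfaces. When is it possible? arXiv:2204.07498 (2022)
8. Whitney, H.: Analytic extensions of differentiable functions defined in closed sets. Trans. Amer. Math. Soc. 36, 63–89 (1934)
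9. Hadjisavvas, N., Lara, F., Martínez-Legaz, J.E.: A quasiconvex asymptotic function with applications in optimization. J. Optim. Theory Appl. 180, 170–186 (2019)
10. Diewert, W.E., Avriel, M., Zang, I.: Nine kinds of quasiconcavity and concavity. J. Econom. Theory 25, 397–420 (1981)
11. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
12. Boyd, S., Vandenberghe, L.: Convex Optimization. Cambridge University Press, Cambridge (2004)
13. Deville, R., Fonf, V., Hájek, P.: Analytic and polyhedral approximation of convex bodies in separable polyhedral Banach spaces. Israel J. Math. 105, 139–154 (1998)
14. Martínez-Legaz, J.E., Noll, D., Sosa, W.: Non-polyhedral extensions of the Frank-and-Wolfe theorem. arXiv:1805.03451 (2018)
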